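# Max-Min Fair Bandit Scheduling in Which Each Link Pays Only for Its Own Channel Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum scheduler must share a band fairly among $N$ links while it learns the quality of $K$ concurrent transmitting sets. For i.i.d. rewards over $T$ slots, Guo, Zhang, Li and Krunz proved a max-min regret bound of $O(\sqrt{KT\log T})$. We sharpen this theorem and remove its i.i.d. assumption. Our first result allows rewards that are correlated over $\tau$ slots, and a comparison schedule that is reset on $m$ frames and may miss its target by a total of $B$ on every link. The regret is $O(\sqrt{mKT}+\sqrt{\tau T\log N}+B\log N)$, which is optimal up to a constant when $N\le K$. In the original setting it gives the exact minimax order $\min\{T,\sqrt{T(K+\log N)}\}$ for all $K$ and $N$. Our second result isolates the links from one another. Given a bound $L_a$ on the number of changes of each link $a$, every link is simultaneously within $\tilde O(\sqrt{K(L_a+1)T})$ of the time-varying max-min throughput. Up to logarithms, this is the regret it would have alone. In particular, a stationary link keeps a $\sqrt T$ guarantee however fast the others change.**

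***Index Terms*—Spectrum sharing, multi-armed bandit, max-min fairness, non-stationary rewards, minimax regret.**

## I. Introduction

Interference cancellation lets several wireless links use one band at the same time. The rate of a link then depends on which other links are active, and the scheduler has to learn this dependence from its own transmissions. It must also protect the weakest link, which usually requires mixing several transmitting sets.

Guo, Zhang, Li and Krunz [1] model this task as a bandit problem with $K$ meta-arms (transmitting sets) and $N$ links. Their main theorem bounds the max-min regret of the EFP-MAB algorithm by $O(\sqrt{KT\log T})$. It assumes i.i.d. rewards, and non-stationary rewards are left as future work.

Changing channels raise a fairness question that has no counterpart in scalar bandits. One user may be moving while another is fixed, and different users are blocked at different times. The usual dynamic regret bounds measure the change of the environment as a whole. Even a lossless transfer of those bounds would charge every link for the changes of all $N$ links. We show that this can be avoided, although the links compete for the same slots and the fair throughput depends on all of their channels.

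### A. Contributions

We propose the record-damped fair MAB (RDF-MAB) algorithm. Its new component is a rule for weighting links, under which a weight grows slowly once it exceeds its previous record.

(1) We bound the regret of the worst link by $3\sqrt{mKT}+3\sqrt{\tau T\ln N}+B\ln(eN)$, with no assumption on how the means evolve (Theorem 1). This removes the factor $\sqrt{\log T}$ from the theorem of [1]. If each link has variation at most $V$, the drift costs $O((KV\log N)^{1/3}T^{2/3})$. A bound in terms of the joint variation gives $(KVN)^{1/3}T^{2/3}$.

(2) We bound the deficit of each link in terms of its own dynamics alone (Theorem 2). The result covers both abrupt changes and gradual drift.

(3) We prove lower bounds that match Theorem 1 up to a constant when $N\le K$ or $B=0$, and Theorem 2 up to logarithms. We also show that the guarantee of Theorem 2 is impossible without prior information on the dynamics (Theorem 3).

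## II. Related Work

The FP-OFU algorithm of [2] has regret $O(K\sqrt T\log T)$, which [1] improved. The stationary problem is also an instance of bandits with concave rewards [3]. Harada, Ito and Sumita [4] combine confidence bounds with multiplicative weights for max-min allocation. Immorlica et al. [5] let an adversarial bandit algorithm play against Hedge [6]. Using the minimax bandit algorithm of [7], [8] in that scheme yields the i.i.d. upper bound $O(\sqrt{KT}+\sqrt{T\log N})$, so we claim no new technique for that special case. Our treatment of correlated rewards uses the slow-iterate argument of [9].

For scalar rewards, Besbes, Gur and Zeevi [10] identified the rate $(KV)^{1/3}T^{2/3}$. Later algorithms attain near-optimal rates without knowing the amount of change [11]–[13], most recently against oblivious adversaries [14]. Liu, Jiang and Li [15] study knapsack problems with a variation budget for each resource, and [16], [17] study bandits with changing constraints. To our knowledge, none of these results bounds the deficit of one coordinate, against a common dynamic target, by the drift of that coordinate alone.

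The closest precedent for the term $B\log N$ is due to Kesselheim and Singla [18]. They obtain the tight competitive ratio $O(\log N)$ for minimizing the largest of $N$ cumulative nonnegative costs. This corresponds to the target $z_t\equiv1$ in (4) below. For a general target the costs have both signs, and the shortfalls that must be charged to a link are not observed. Our weight update handles this case. It is related in spirit to strategies that protect a running maximum [19] and to the record-triggered learning rates of CORRAL [20].

## III. System Model and Problem Formulation

### A. System Model

Let $K,N,T\ge2$. In slot $t$, meta-arm $i$ would give link $a$ a reward $r_t(i,a)\in[0,1]$ with mean $g_t(i,a)$. The scheduler selects $c_t$ and observes $r_t(c_t,a)$ for all $a$. The total reward of link $a$ is
$$X_a=\sum_{t=1}^T r_t(c_t,a).$$
A link outside a transmitting set has reward zero. Different meta-arms may contain the same links, for example with different power settings, and our lower bounds use this freedom.

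The reward matrices are generated independently of the scheduler. They have *memory* $\tau$ if each $r_t$ is independent of $(r_s)_{s\le t-\tau}$. Thus $\tau=1$ means independent slots, which need not be identically distributed.

### B. Problem Formulation

For a distribution $\mathbf p$ on meta-arms, write $g_t(\mathbf p,a)=\sum_i p_ig_t(i,a)$. The max-min throughput in slot $t$ is
$$v_t=\max_{\mathbf p}\min_a g_t(\mathbf p,a),$$
and $\mathbf p_t^*$ denotes a maximizer.

*1) Regret and Deficits:* When the means are constant, the regret of [1] is
$$R_T=\min_a\sum_{t=1}^T r_t(b_t,a)-\min_aX_a, \tag{1}$$
where the $b_t$ are drawn independently from $\mathbf p^*$. For arbitrary means, define the *deficit* of link $a$ as
$$D_a=\sum_{t=1}^Tv_t-X_a. \tag{2}$$
With constant means, Jensen's inequality gives $\mathbb E[R_T]\le\mathbb E[\max_aD_a]$.

*Remark 1:* The best schedule in hindsight is not an attainable target, for the reason found in [21]. Suppose meta-arm $i\in\{1,2\}$ serves only link $i$ during the first half of the horizon. In the second half, both serve only one link, chosen by a fair coin. The hindsight optimum is $T/2$, while every scheduler has $\mathbb E[\min_aX_a]\le T/4$.

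*2) Dynamics of a Single Link:* For an interval $I$, let
$$\operatorname{osc}_a(I)=\max_i\max_{s,t\in I}|g_s(i,a)-g_t(i,a)|.$$
The variation of link $a$ is $V_a=\sum_{t<T}\max_i|g_{t+1}(i,a)-g_t(i,a)|$.

For an integer $0\le L<T$, we call link $a$ *$L$-regular* if the horizon can be split into at most $L+1$ intervals with
$$\sum_I|I|\operatorname{osc}_a(I)\le\sqrt{KLT}. \tag{3}$$
The intervals are unknown and may differ between links. A link whose means change in at most $L$ slots is $L$-regular. A link of variation $V_a$ is $L$-regular for
$$L=\min\{T-1,\lceil(4V_a^2T/K)^{1/3}\rceil\}.$$
Indeed, $L+1$ nearly equal intervals make the left side of (3) at most $2TV_a/(L+1)$, and zero when $L=T-1$.

*3) A Benchmark with Link-wise Shortfalls:* For $1\le m\le T$, split the horizon into $m$ *frames* ending at the slots $\lfloor jT/m\rfloor$. Define
$$\mathrm{OPT}(m,B)=\max_{\mathbf u,z}\ \sum_{t=1}^Tz_t\quad\text{s.t.}\quad\sum_{t=1}^T\big(z_t-g_t(\mathbf u_t,a)\big)_+\le B\quad\forall a. \tag{4}$$
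Here the targets $z_t$ are real numbers, and the distributions $\mathbf u_t$ are constant on each frame. Each link may use its allowance $B$ at different times. With constant means, $\mathrm{OPT}(1,0)=\sum_tv_t$.

## IV. Record-Damped Fair Multi-armed Bandit Algorithm

RDF-MAB maintains a probability vector $q_t$ on the links and a record $\mu_t(a)$ for each weight. Its parameters are budgets $B_a\ge0$, a floor $\delta\in(0,1]$, and the rate $\beta=\sqrt{\ln N/(2\tau T)}$. After slot $t$, link $a$ is credited with an amount $x_t(a)\in[0,1]$. The update is
$$y_t(a)=\kappa_t\,q_{t-1}(a)e^{-\beta x_{t-1}(a)},$$
$$q_t(a)=\begin{cases}y_t(a),&y_t(a)\le\mu_{t-1}(a),\\[2pt] \mu_{t-1}(a)\left(\dfrac{y_t(a)}{\mu_{t-1}(a)}\right)^{1/(1+\beta B_a)},&\text{otherwise,}\end{cases} \tag{5}$$
$$\mu_t(a)=\max\{\mu_{t-1}(a),q_t(a)\}.$$
The scalar $\kappa_t$ makes the weights sum to one. It exists and is unique, because each weight increases continuously from $0$ to $\infty$ with $\kappa_t$. When all budgets are zero, (5) is Hedge.

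**Algorithm 1** Record-Damped Fair MAB (RDF-MAB)

1. Set $q_0(a)=1/N$, $\mu_0(a)=\delta$ and $x_0(a)=0$ for all $a$.
2. **for** $t=1$ to $T$ **do**
3. &emsp;Compute $q_t$ and $\mu_t$ from (5).
4. &emsp;Play the meta-arm $c_t$ chosen by the oracle and observe its rewards.
5. &emsp;Obtain the credits $x_t$ from the oracle.
6. **end for**

We use one of two oracles for the whole run.

**Oracle$_1$** restarts the bandit algorithm of [7], [8] on each frame, with losses $\ell_t(i)=1-\sum_aq_t(a)r_t(i,a)$. In a frame of length $n$, it draws $c_t$ with probabilities
$$p_{t,i}=\big(\sqrt{2/n}\,\hat L_{t,i}+\nu_t\big)^{-2}.$$
Here $\hat L_{t,i}$ sums $\ell_s(i)\mathbb I(c_s=i)/p_{s,i}$ over the earlier slots of the frame, and $\nu_t$ is the normalizer that keeps all the bases positive. The credits are $x_t(a)=r_t(c_t,a)$.

**Oracle$_2$** takes a number $L_a$ for each link. Put
$$h=\lceil\log_2T\rceil,\qquad\lambda=\ln(2KNT^3),\qquad H_a=\sqrt{KT/L_a},$$
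with $H_a=\infty$ if $L_a=0$. For $0\le k\le h$, divide $\{1,\dots,2^h\}$ into consecutive *dyadic blocks* of length $2^k$. Let $n_{t,k}(i)$ count the plays of $i$ before slot $t$ in the level-$k$ block containing $t$. Let $\hat g_{t,k}(i,a)$ be the average reward of link $a$ in those plays, or zero if there are none. Define
$$e_{t,k}(i)=\sqrt{\frac{\lambda}{n_{t,k}(i)+1}},\qquad U_{t,k}(i,a)=\min\{1,\hat g_{t,k}(i,a)+e_{t,k}(i)\},$$
$$\bar g_t(i,a)=\max_{0\le k\le h}\Big\{\min_{j\le k}U_{t,j}(i,a)-\phi_{a,k}\Big\}, \tag{6}$$
where $\phi_{a,k}=H_a2^{-k}$ for $k<h$ and $\phi_{a,h}=0$. Then $\bar g_t(i,a)\in[0,1]$. The oracle plays $c_t\in\arg\max_i\sum_aq_t(a)\bar g_t(i,a)$ and credits $x_t(a)=\bar g_t(c_t,a)$.

Both analyses rest on the following deterministic property, proved in Section VI-A.

**Lemma 1.** *Let $x_t\in[0,1]^N$ be arbitrary. Let $\omega_t(a)\ge0$ satisfy $\sum_t\omega_t(a)\le B_a$ for all $a$. Then, for every link $a$,*
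$$\sum_{t=1}^T\langle q_t,x_t+\omega_t\rangle\le\sum_{t=1}^Tx_t(a)+B_a\ln\frac1\delta+\delta\sum_{a'}B_{a'}+\frac{\ln N}\beta+\frac{\beta T}8. \tag{7}$$

The algorithm never sees $\omega_t$. Its total contribution to the left side is at most $\sum_aB_a\mu_T(a)$. Damping the weights at their records earns this amount back, apart from the initial term $\delta\sum_aB_a$.

### A. Performance Analysis for the Worst Link

**Theorem 1.** *Run RDF-MAB with Oracle$_1$ on $m$ frames, $B_a=B$ and $\delta=1/N$. For every reward process with memory $\tau$,*
$$\mathrm{OPT}(m,B)-\mathbb E[\min_aX_a]\le3\sqrt{mKT}+3\sqrt{\tau T\ln N}+B\ln(eN). \tag{8}$$
*In particular:*

*(a) If the means are constant, then $m=1$ and $B=0$ give*
$$\mathbb E[R_T]\le3\sqrt{KT}+3\sqrt{\tau T\ln N}.$$

*(b) If $V_a\le V$ for all $a$, then a choice of $m$ and $B$ depending only on $K,N,T,V$ gives*
$$\mathbb E[\max_aD_a]\le3\sqrt{KT}+3\sqrt{\tau T\ln N}+5\big(KV\ln(eN)\big)^{1/3}T^{2/3}.$$

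*Remark 2:* Part (a) with $\tau=1$ is the setting of [1]. The bound there does not display $N$, but its proof contains a term of order $N/T$, and Theorem 3 shows that some dependence on $N$ is necessary. Note also that the memory $\tau$ multiplies neither $K$ nor $V$. The proof is in Section VI-B.

### B. Performance Analysis for Individual Links

**Theorem 2.** *Suppose the slots are independent and each link $a$ is $L_a$-regular. Run RDF-MAB with Oracle$_2$, $B_a=(4h+1)\sqrt{KL_aT}$ and $\delta=e^{-\lambda}$. With probability at least $1-1/T$, simultaneously for all links,*
$$D_a\le45\sqrt{\lambda KT}+(12h+42)\,\lambda\sqrt{KL_aT}. \tag{9}$$

*Remark 3:* The right side of (9) does not involve the dynamics of any other link. With $\tilde O$ hiding logarithms of $K$, $N$ and $T$, it gives the following guarantees in a single run.

| Channel of link $a$ | Deficit of link $a$ |
|---|---|
| Constant means | $O(\sqrt{KT\log(KNT)})$ |
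| At most $L_a$ changes | $\tilde O(\sqrt{K(L_a+1)T})$ |
| Variation at most $V_a$ | $\tilde O(\sqrt{KT}+(KV_a)^{1/3}T^{2/3})$ |

Thus, for $K$ and $N$ polynomial in $T$, every stationary link keeps the rate of [1] against the moving target $\sum_tv_t$. Since $D_a\le T$, the bound also holds in expectation after adding 1. The proof is in Section VI-C.

### C. Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every scheduler.*

*(a) Some i.i.d. environment with binary rewards has*
$$\mathbb E[R_T]\ge c\min\{T,\sqrt{T(K+\ln N)}\}.$$

*(b) For all $1\le m,\tau\le T$ and $B\ge0$, some environment with memory $\tau$ has*
$$\mathrm{OPT}(m,B)-\mathbb E[\min_aX_a]\ge c\min\big\{T,\ \sqrt{mKT}+\sqrt{\tau T\ln N}+B\ln\min\{K,N\}\big\}.$$

*(c) For every link $a$ and $0\le L<T$, there is an environment with independent slots in which link $a$ changes at most $L$ times, all other links are constant, and*
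$$\mathbb E[D_a]\ge c\min\{T,\sqrt{K(L+1)T}\}.$$

*(d) For $K=3$ and $N=2$, there is an environment with independent slots in which a link with constant means has expected deficit at least $T/18$.*

*Remark 4:* Part (a) and Theorem 1(a) determine the minimax order of the regret (1). Part (b) matches (8) when $B=0$ or $N\le K$. The latter holds whenever each link has a meta-arm in which it transmits alone. Part (c) shows that (9) is optimal for each link up to logarithms. By part (d), no single scheduler protects stationary links in all environments. Some input such as the numbers $L_a$ is therefore necessary, in contrast to scalar bandits [11], [12]. The proof is in Section VI-D.

### D. Analysis of Computational Complexity

EFP-MAB solves a linear program in every slot, whereas RDF-MAB solves none. Update (5) requires the root of one monotone scalar equation, which costs $O(N)$ per evaluation. Oracle$_1$ requires one more such root, at $O(K)$ per evaluation, and uses $O(K+N)$ memory. Oracle$_2$ uses $O(KN\log T)$ operations per slot.

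## V. Conclusion and Future Work

We determined the minimax order of max-min regret in the model of [1] and extended the guarantee to correlated and changing channels. We also showed that all links can simultaneously have nearly the regret that each would have alone.

The study is theoretical, and the constants have not been tuned or tested in simulation. We do not know the exact logarithmic factors in Theorem 2. Theorem 1(b) also leaves a factor $(\log N)^{1/3}$ above the lower bound of [10]. Finally, Theorem 3(d) concerns individual deficits, and it leaves open whether the worst-link bound of Theorem 1(b) can be attained without knowing $V$.

## VI. Appendix

### A. Proof of Lemma 1

*Proof:* Apply (5) for $t=1,\dots,T+1$. In both of its cases,
$$q_t(a)\left(\frac{\mu_t(a)}{\mu_{t-1}(a)}\right)^{\beta B_a}=\kappa_t\,q_{t-1}(a)e^{-\beta x_{t-1}(a)}. \tag{10}$$
Fix $a$, take logarithms and sum over $t$. Since $q_{T+1}(a)\le1$ and $\mu_{T+1}(a)\le1$,
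$$\sum_{t=1}^{T+1}\ln\kappa_t\le\ln N+\beta B_a\ln\frac1\delta+\beta\sum_{t=1}^Tx_t(a). \tag{11}$$

Next, sum (10) over $a$ and take logarithms. Jensen's inequality gives
$$\ln\kappa_t+\ln\sum_aq_{t-1}(a)e^{-\beta x_{t-1}(a)}\ge\beta\sum_aB_aq_t(a)\ln\frac{\mu_t(a)}{\mu_{t-1}(a)}\ge\beta\sum_aB_a\big(\mu_t(a)-\mu_{t-1}(a)\big).$$
The last step uses $\ln u\ge1-1/u$ and the fact that $q_t(a)=\mu_t(a)$ whenever the record changes.

The second logarithm on the left is zero for $t=1$. For $t\ge2$, Hoeffding's lemma bounds it by $-\beta\langle q_{t-1},x_{t-1}\rangle+\beta^2/8$. Summing over $t$,
$$\sum_{t=1}^{T+1}\ln\kappa_t\ge\beta\sum_{t=1}^T\langle q_t,x_t\rangle-\frac{\beta^2T}8+\beta\sum_aB_a\big(\mu_{T+1}(a)-\delta\big). \tag{12}$$

Finally, $q_t(a)\le\mu_{T+1}(a)$ for all $t\ge1$, so
$$\sum_{t=1}^T\langle q_t,\omega_t\rangle\le\sum_aB_a\mu_{T+1}(a).$$
Combining this with (11) and (12) proves (7). ∎

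### B. Proof of Theorem 1

*Proof:* We use the following guarantee for the algorithm in Oracle$_1$ ([8]; see also [22, Ch. 5]). Suppose each loss vector $\ell_t\in[0,1]^K$ is fixed before $c_t$ is drawn, possibly as a function of earlier draws. Then, over $n$ slots and for every fixed distribution $\mathbf u$,
$$\mathbb E\sum_t\big(\ell_t(c_t)-\langle\mathbf u,\ell_t\rangle\big)\le2\sqrt{2Kn}. \tag{13}$$

Let $(\mathbf u,z)$ be feasible in (4). Condition on the reward matrices, apply (13) to each frame, and sum with the Cauchy–Schwarz inequality. This gives
$$\mathbb E\sum_t\langle q_t,x_t\rangle\ge\mathbb E\sum_t\mathbf u_t^\top r_tq_t-3\sqrt{mKT}. \tag{14}$$

To replace $r_t$ by its mean, we show that the weights move slowly. Let $t\ge2$. With $\kappa_t=1$ we would have $y_t(a)\le q_{t-1}(a)\le\mu_{t-1}(a)$, and the weights would sum to at most one. Hence $\kappa_t\ge1$, and monotonicity gives $q_t(a)\ge e^{-\beta}q_{t-1}(a)$. It follows that $\|q_t-q_{t-1}\|_1\le2\beta$.

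Put $s=\max\{1,t-\tau+1\}$. The vector $q_s$ is independent of $r_t$. Therefore
$$\mathbb E\big[\mathbf u_t^\top(r_t-g_t)q_t\big]=\mathbb E\big[\mathbf u_t^\top(r_t-g_t)(q_t-q_s)\big]\ge-2\beta(\tau-1). \tag{15}$$

Set $\omega_t(a)=(z_t-g_t(\mathbf u_t,a))_+$. Then $\sum_t\omega_t(a)\le B$ and $\mathbf u_t^\top g_tq_t+\langle q_t,\omega_t\rangle\ge z_t$. By (14) and (15),
$$\mathbb E\sum_t\langle q_t,x_t+\omega_t\rangle\ge\sum_tz_t-3\sqrt{mKT}-2\beta(\tau-1)T.$$
Lemma 1 holds on every sample path and for every link. It bounds the sum inside the expectation by
$$\min_aX_a+B\ln(eN)+\frac{\ln N}\beta+\frac{\beta T}8.$$
Since $\ln N/\beta+2\beta\tau T=2\sqrt{2\tau T\ln N}$, we obtain (8).

Part (a) follows from $\mathbb E[R_T]\le\mathrm{OPT}(1,0)-\mathbb E[\min_aX_a]$.

For part (b), choose in each frame $F$ a slot $s$ that maximizes $v_s$. Set $\mathbf u_t=\mathbf p_s^*$ and $z_t=v_t$ for $t\in F$. Then
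$$g_t(\mathbf u_t,a)\ge v_s-\operatorname{osc}_a(F)\ge z_t-\operatorname{osc}_a(F).$$
Frames have length at most $2T/m$, and $\sum_F\operatorname{osc}_a(F)\le V$. Hence $\mathrm{OPT}(m,2TV/m)\ge\sum_tv_t$.

Write $\Lambda=\ln(eN)$ and $Q=(KV\Lambda)^{1/3}T^{2/3}$. Take
$$m=\max\{1,\lceil(V^2\Lambda^2T/K)^{1/3}\rceil\},\qquad B=2TV/m.$$
If $m>T$, then $Q\ge T$ and any parameters satisfy the claim. Otherwise $\sqrt{mKT}\le\sqrt{KT}+Q$ and $B\Lambda\le2Q$, and (8) gives the result. ∎

### C. Proof of Theorem 2

*Proof:* *1) Clean event.* Fix a dyadic block, a meta-arm $i$, a link $a$ and $n\ge1$. Consider the sum of $r_t(i,a)-g_t(i,a)$ over the first $n$ plays of $i$ in the block, or over all its plays there if they are fewer. This is a stopped martingale with at most $n$ increments, each lying in an interval of length one. By the Azuma–Hoeffding inequality, its absolute value exceeds $\sqrt{\lambda n/2}$ with probability at most $2e^{-\lambda}$.

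There are at most $KN(h+1)T\le KNT^2$ relevant choices. Hence all these bounds hold with probability at least $1-1/T$, and we work on that event. The block of level $h$ gives, by Cauchy–Schwarz,
$$\sum_tg_t(c_t,a)\le X_a+\sqrt{\lambda KT}. \tag{16}$$

Fix a link $a$ and write $\rho_a=\sqrt{KL_aT}$. Take a partition satisfying (3), and let $o_t(a)$ be the oscillation on the interval containing $t$. Thus $\sum_to_t(a)\le\rho_a$.

Extend the last interval to slot $2^h$, where $2^h<2T$. Split every interval into its maximal dyadic blocks. An interval has at most two such blocks of each length. Let $k(t)$ be the level of the one containing $t$.

For $k\le k(t)$, all samples used in $U_{t,k}$ lie in the same interval as $t$. Since $2n\ge n+1$ for $n\ge1$, the clean event implies
$$g_t(i,a)-o_t(a)\le U_{t,k}(i,a)\le g_t(i,a)+o_t(a)+2e_{t,k}(i). \tag{17}$$
This also holds when there are no samples, because $\lambda\ge1$.

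*2) Underestimation.* Choosing $k=k(t)$ in (6) shows that, for every $i$,
$$\bar g_t(i,a)\ge g_t(i,a)-\omega_t(a),\qquad\text{where }\omega_t(a)=o_t(a)+\phi_{a,k(t)}. \tag{18}$$
If $L_a=0$, then $k(t)=h$ and $\omega_t(a)=0$. Otherwise there are at most $2h(L_a+1)\le4hL_a$ maximal blocks below level $h$, and each contributes at most $H_a$ to $\sum_t\phi_{a,k(t)}$. In both cases,
$$\sum_t\omega_t(a)\le(4h+1)\rho_a=B_a. \tag{19}$$

*3) Overestimation.* In (6), a term with $k\ge k(t)$ is at most $U_{t,k(t)}$, and a term with $k<k(t)$ is at most $U_{t,k}-\phi_{a,k}$. By (17),
$$x_t(a)-g_t(c_t,a)\le o_t(a)+2e_{t,k(t)}(c_t)+\sum_{k<h}\big(2e_{t,k}(c_t)-\phi_{a,k}\big)_+. \tag{20}$$

Over one maximal block $J$, the middle term sums to at most $4\sqrt{\lambda K|J|}$. Over the maximal blocks of one interval $I$,
$$\sum_J\sqrt{|J|}\le\frac{2\sqrt{|I|}}{1-2^{-1/2}}\le7\sqrt{|I|}.$$
The intervals have total length below $2T$. By Cauchy–Schwarz, the middle term therefore contributes at most $40\sqrt{\lambda K(L_a+1)T}$ in total.

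The last term of (20) vanishes if $L_a=0$. Otherwise, one meta-arm in one block of level $k$ contributes at most
$$\sum_{n\ge1}\big(2\sqrt{\lambda/n}-\phi_{a,k}\big)_+\le\max_{n\ge0}\big(4\sqrt{\lambda n}-n\phi_{a,k}\big)\le\frac{4\lambda}{\phi_{a,k}}.$$
There are $K$ meta-arms and $2^{h-k}$ such blocks. Each level thus contributes at most $8\lambda KT/H_a=8\lambda\rho_a$. Summing (20) and using (16),
$$\sum_tx_t(a)\le X_a+41\sqrt{\lambda KT}+(1+40\sqrt\lambda+8h\lambda)\rho_a. \tag{21}$$

*4) Combining the links.* Inequality (18) holds for every link, each with its own partition. The choice of $c_t$ gives
$$\langle q_t,x_t\rangle\ge\sum_aq_t(a)\sum_ip^*_{t,i}\,\bar g_t(i,a)\ge v_t-\langle q_t,\omega_t\rangle.$$
By (19), Lemma 1 applies. Since $L_{a'}<T$ and $4h+1\le4T$, we have $\delta\sum_{a'}B_{a'}\le1$. Hence, for every $a$,
$$\sum_tv_t\le\sum_tx_t(a)+(4h+1)\lambda\rho_a+1+3\sqrt{T\ln N}.$$
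The last two terms total at most $4\sqrt{\lambda KT}$. Substituting (21) proves (9). ∎

### D. Proof of Theorem 3

*Proof:* We use the classical construction of [23, Sec. 5 and App. A]. For every $K\ge2$ and $n\ge1$ there is an $\epsilon$ with the following property. If one uniformly random arm is Bernoulli$(1/2+\epsilon)$ and the others are Bernoulli$(1/2)$, every algorithm loses at least $c_0\min\{n,\sqrt{Kn}\}$ to that arm in expectation over $n$ slots. Here $c_0>0$ is absolute.

Draw such an instance independently on each of $m$ frames. Every frame has at least $T/(2m)$ slots, so the expected loss to the best arm of each frame is at least
$$\tfrac12c_0\min\{T,\sqrt{mKT}\}. \tag{22}$$
Whenever an environment is drawn at random below, averaging gives a fixed environment with the same bound. For sums of terms, it suffices to prove each term separately.

*Part (a).* Giving all links the same reward and using (22) with $m=1$ proves the dependence on $K$. It also proves the whole claim when $T<256$.

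For $T\ge256$, put
$$n=\min\{N,\lfloor e^{T/256}\rfloor\}\ge2,\qquad\epsilon=4\sqrt{\ln n/T}\le1/4.$$
We use $n$ links and let any others duplicate link 1. In environment $P_0$:

- Meta-arm 1 gives all links one common Bernoulli$(1/2-\epsilon)$ reward.
- Meta-arm 2 gives the links independent Bernoulli$(1/2)$ rewards.
- All other meta-arms give zero.

Environment $P_a$ differs only in that link $a$ has mean $1/2-2\epsilon$ under meta-arm 2. Let $M$ be the number of plays of meta-arm 2.

Under $P_0$, the unique optimum is meta-arm 2. The sub-Gaussian maximal inequality shows that the first term of (1) has expectation at least $T/2-\sqrt{T\ln n/2}$. Hence
$$\mathbb E_0[R_T]\ge\epsilon\Big(\mathbb E_0[T-M]-\frac{T}{4\sqrt2}\Big).$$
If $\mathbb E_0[T-M]>T/4$, the regret is at least $0.07\epsilon T$. Otherwise, Markov's inequality gives $P_0(M>T/2)\ge1/2$, which we now assume.

Under $P_a$, the unique optimum is meta-arm 1. Considering link $a$ gives $\mathbb E_a[R_T]\ge\epsilon\,\mathbb E_a[M]$.

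Let $s=\lfloor T/1024\rfloor$, and generate the successive reward vectors of each meta-arm in advance. The event $\{M>s\}$ depends on meta-arm 2 only through its first $s$ vectors. On those vectors, the likelihood ratios $dP_a/dP_0$ are independent under $P_0$, with mean one and second moment $(1+16\epsilon^2)^s\le n^{1/4}$. The uniform mixture of the $P_a$ therefore has $\chi^2$-divergence at most $(n^{1/4}-1)/n\le1/4$ from $P_0$, and total variation distance at most $1/4$.

Thus $P_a(M>s)\ge1/4$ for some $a$, and $\mathbb E_a[R_T]\ge\epsilon T/4096$. In both cases the regret is at least a constant times $\epsilon T$, which has order $\min\{T,\sqrt{T\ln N}\}$.

*Part (b).* Identical links and (22) give the term $\sqrt{mKT}$. This also settles the case $K>T$, so assume $K\le T$.

For the second term, put $n=\lfloor T/\tau\rfloor$, $k=\min\{n,\lfloor\log_2N\rfloor\}$ and $s=\lfloor n/k\rfloor$. Form $k$ groups, each consisting of $s$ blocks of $\tau$ consecutive slots. Label the links by strings in $\{0,1\}^k$, using every string.

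Toss one fair coin $\xi$ for each block. Throughout a block of group $j$, every meta-arm gives a link $\xi$ or $1-\xi$ according to its $j$th bit. Remaining slots pay $1/2$. The process has memory $\tau$, and $\mathrm{OPT}(m,B)\ge T/2$. Some link is on the worse side in every group, so Khintchine's inequality gives
$$\frac T2-\mathbb E[\min_aX_a]=k\tau\,\mathbb E\Big|\mathrm{Bin}(s,\tfrac12)-\frac s2\Big|\ge k\tau\sqrt{s/8}\ge\frac{\tau\sqrt{kn}}4.$$
This has order $\min\{T,\sqrt{\tau T\ln N}\}$.

For the third term we use a halving construction, as in online load balancing (cf. [18]). Put $k=\lfloor\log_2\min\{K,N\}\rfloor$, $n=\lfloor T/k\rfloor$ and $\theta=\min\{1,B/n\}$. Label both the meta-arms and the links by $\{0,1\}^k$, using every string, and draw a uniform string $\sigma$.

There are $k$ phases of $n$ slots. In phase $j$, set $r_t(i,a)=1-\theta$ if $a$ agrees with $\sigma$ in its first $j-1$ bits and $i_j\ne a_j$. All other rewards are 1.

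Under a meta-arm labelled $\sigma$, a link falls below 1 only in the phase where its label first differs from $\sigma$. Its total shortfall is at most $n\theta\le B$, so $\mathrm{OPT}(m,B)\ge T$.

The observations through phase $j$ are independent of $\sigma_j$. A link labelled $\sigma$ therefore loses $\theta/2$ in expectation in each slot of that phase. Its total expected loss is $kn\theta/2\ge\frac12\min\{T/2,kB\}$.

*Part (c).* Give all other links the constant reward 1. Give link $a$ the instance of (22) with $m=L+1$. Then $v_t$ is the largest mean of link $a$, and (22) bounds $\mathbb E[D_a]$ from below.

*Part (d).* Let $\xi_t$ be independent fair bits. Meta-arms 1, 2 and 3 give the reward pairs $(0,\xi_t)$, $(0,1-\xi_t)$ and $(1,0)$. Let $M$ be the number of plays of meta-arm 3.

This environment is i.i.d., with $v_t=1/3$. Thus
$$\mathbb E[D_2]=\frac T3-\frac{T-\mathbb E[M]}2.$$
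If $\mathbb E[M]\ge4T/9$, this is at least $T/18$.

Otherwise, fix a realization of $(\xi_t)$ for which the conditional expectation of $M$ is below $4T/9$, and regard it as a deterministic environment. Link 1 still has constant means, but now $v_t=1/2$. In that environment $\mathbb E[D_1]>T/2-4T/9=T/18$. ∎
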